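Claude

*Autonomous unpublished manuscript*

Article

# How Many Features Can a Data-Adaptive Kernel-Penalized SVM Select?

**Abstract:** A linear support vector machine (SVM) with an $L_1$ penalty always has a solution with at most $n$ non-zero coefficients, where $n$ is the sample size. We ask for the corresponding number when the penalty acts on the feature weights inside a conformally rescaled Gaussian kernel. Up to an error of $n-1$, the answer is the product $n_+n_-$ of the two class sizes. Every local minimizer under the least absolute shrinkage and selection operator (LASSO) penalty selects at most $n_+n_-+n-1$ features, and on some samples every global minimizer selects $n_+n_--n+1$ features. Most of these features contribute little. Up to logarithmic factors, the $k$-th largest weight decays like $n/k^2$, and $n/\varepsilon$ features bring the SVM objective within a factor $1+\varepsilon$ of its infimum. Both rates are optimal up to these factors. No assumption is made on the dimension, the bandwidth or the data.

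**Keywords:** data-adaptive kernel; feature selection; imbalanced data; non-convex penalty; sparsity; support vector machine

## 1. Introduction

When features greatly outnumber observations, a basic property of a penalized classifier is how many of them it can retain. For linear methods the answer is classical. The LASSO and the $L_1$ norm support vector machine (SVM) have solutions with at most $n$ non-zero coefficients [1,2], and this limit was one motivation for the elastic net SVM [2].

For non-linear classification, each feature is commonly given a weight inside the kernel, and the weights are learned under a sparsity penalty [3–6]. Liu, Zhao and He [7] combined this idea with the conformal rescaling of Amari and Wu [8] in order to handle imbalanced classes. Their theory concerns estimation when a sparse true model is assumed. It does not say how sparse the fitted weights must be on a given sample.

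Little seems to be known about this question. The kernel matrix depends on the squared weights through $\binom n2$ pairwise distances, so a Carathéodory argument of the kind used in [9] gives the bound $\binom n2$. We know of no better one. The closest approximation result is due to Paul, Magdon-Ismail and Drineas [10]. They used spectral sparsification [11] to preserve the margin of the *linear* SVM to relative error $\varepsilon$ with $O(n/\varepsilon^2)$ features. Sketches of the Gaussian kernel [12,13] answer a different question, since their random features combine all the input coordinates.

In this paper, we answer the question in both its exact and its approximate form. Firstly, the largest possible number of selected features is $n_+n_-$, with an error of at most $n-1$. It is quadratic in $n$ for balanced classes and linear in $n$ when the minority class has bounded size. Secondly, the worst-case relative loss from allowing only $N$ features is of order $n/N$, up to logarithmic factors. This is a counterpart of [10] for the Gaussian kernel, with $1/\varepsilon$ in place of $1/\varepsilon^2$. The same argument bounds the sizes of the weights at every local minimizer.

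Several tools are borrowed. The covering lemma is the ball-growing argument of Awerbuch and Peleg [14]. The rounding scheme and Lemma A2 follow the discrepancy method of Reis and Rothvoss [15] and Lau, Wang and Zhou [16]. Truncating the Taylor series of the kernel is standard in sketching [13], and an improvement from $1/\varepsilon^2$ to $1/\varepsilon$ is familiar from resistance sparsifiers [17]. The main new ingredients are two bounds on the curvature of the SVM objective as a function of the kernel weights.

Section 2 sets up the problem, Section 3 states the upper bounds, and Section 4 gives samples on which they are nearly attained. Section 5 contains concluding remarks. The proofs are in Appendix A.

## 2. Notation and Framework

Let $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, be an arbitrary sample with $n\ge3$. It has $n_+\ge1$ positive and $n_-\ge1$ negative labels. We write $\otimes$ and $\circ$ for the entrywise products of vectors and of matrices, and $\preceq$ for the positive semidefinite order. The letter $A$ denotes an absolute constant that may change from line to line.

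### 2.1. SVM with a Data-Adaptive Kernel

For weights $w\in[0,\infty)^p$, put

$$z_i=w\otimes x_i,\qquad K_{il}=\exp(-\|z_i-z_l\|^2),\qquad \tilde K_{il}=c_iK_{il}c_l .$$

Here $c_i>0$ is the conformal factor at the $i$-th observation. In [7] it comes from a first-stage classifier and is held fixed while $w$ is optimized. We allow any fixed positive values and write $\bar c=\max_i c_i$.

For a soft margin parameter $B>0$, let $\mathcal A=\{a\in\mathbb R^n:\sum_ia_i=0,\ 0\le y_ia_i\le B\}$. The optimal value of the SVM is

$$J(w)=\max_{a\in\mathcal A}\Big\{y^Ta-\tfrac12a^T\tilde Ka\Big\}. \tag{1}$$

By duality,

$$J(w)=\min_{g,\,b_0}\Big\{\tfrac12\|g\|^2+B\sum_{i}\big(1-y_i(c_ig(z_i)+b_0)\big)_+\Big\}, \tag{2}$$

where $g$ ranges over the reproducing kernel Hilbert space of $e^{-\|z-z'\|^2}$. The function $J$ is positive and continuous.

### 2.2. Kernel-Penalized SVM

The weights are chosen by minimizing

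$$\mathcal L(w)=J(w)+\sum_{j=1}^p p_\lambda(w_j),\qquad w\ge0, \tag{3}$$

and feature $j$ is *selected* if $w_j>0$. Throughout, $p_\lambda$ is continuous, non-decreasing and concave on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at $0$. This covers the LASSO $\lambda x$, the $L_0$ approximation $1-e^{-\lambda x}$, the smoothly clipped absolute deviation (SCAD) [18] and the minimax concave penalty (MCP) [19].

**Remark 1.** *Problem (3) minimizes the regularized loss jointly over the classifier and the weights, as in [3–5]. Equation (18) of [7], as printed, has the opposite sign on $J$. For constant $c_i$ that version is solved by $w=0$, because the quadratic term in (1) then vanishes on $\mathcal A$. We therefore study (3), and give a bound for the printed version in Remark 3.*

## 3. Sparsity of Data-Adaptive Kernel-Penalized SVM

### 3.1. Perturbation of the Kernel Weights

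Fix $w$ and a maximizer $a$ in (1). For $u\in\mathbb R^p$ and small $|t|$, define

$$w_j(t)=w_j\sqrt{1+tu_j},\qquad \Delta_{il}=\sum_ju_j(z_{ij}-z_{lj})^2 .$$

Along this path, $\tilde K_{il}$ is multiplied by $e^{-t\Delta_{il}}$. Call $u$ *neutral* if all entries of $(\tilde K\circ\Delta)a$ are equal. This imposes at most $n-1$ linear conditions on $u$. All linear conditions in this paper are homogeneous.

**Lemma 1.** *Let $u$ be neutral.*

*(a) If $\Delta_{il}=0$ whenever $y_i\ne y_l$, then $J(w(t))\le J(w)$ for all small $|t|$.*

*(b) In general, $J(w(t))\le J(w)-\frac{t^2}4\,a^T(\tilde K\circ\Delta\circ\Delta)a+O(|t|^3)$ as $t\to0$.*

Thus only the distances *between* the classes need to be preserved.

### 3.2. The Number of Selected Features

**Theorem 1.** *Each of the following selects at most $n_+n_-+n-1$ features:*

*(a) every local minimizer of (3), if $p'_\lambda>0$ on $(0,\infty)$;*

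*(b) every strict local minimizer of (3);*

*(c) every global minimizer of (3) whose $L_1$ norm is smallest among the global minimizers.*

Part (a) covers the LASSO and the $L_0$ approximation. SCAD and MCP are eventually constant, so they can have ties, which (b) and (c) resolve. A minimizer as in (c) exists whenever the minimum is attained.

**Remark 2.** *The proof uses only strict positive definiteness of the kernel and the convexity and differentiability of $e^{-x}$. By Schoenberg's theorem [20], Theorem 1 therefore holds for $K_{il}=\phi(\|z_i-z_l\|^2)$ with any continuous, non-constant, completely monotone $\phi$ on $[0,\infty)$. Examples are the Laplace, Matérn and Cauchy kernels.*

**Remark 3.** *With the opposite sign, the pairs within a class take over. If $\Delta_{il}=0$ whenever $y_i=y_l$, then $a^T\tilde Ka$ is concave in $t$ for every $a\in\mathcal A$, and hence so is $-J$. The proof of Theorem 1 then gives the bound $\binom{n_+}2+\binom{n_-}2$ for Equation (18) of [7] and for its weight update (22).*

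### 3.3. The Sizes of the Selected Weights

For $k\ge1024n$, define

$$L=\log\big(n+nB\bar c^{\,2}\big),\qquad \ell(k)=\Big(1+\frac{\log n}{\log(k/n)}\Big)^2L .$$

The function $\ell$ is decreasing and is at most $AL\log^2n$. For any fixed $\delta>0$ it is $O(L)$ in the range $k\ge n^{1+\delta}$.

Let $U$ be the span of the differences $z_i-z_l$, and let $\Pi$ be the orthogonal projection onto $U$. We regard $H=\Pi\,\mathrm{diag}(u)\,\Pi$ as an operator on $U$.

**Lemma 2.** *For every $w$ and every $k\ge1024n$, there are at most $k/16-3$ linear conditions on $u$ and an operator $Q\succeq0$ on $U$ with $\operatorname{tr}Q\le A\ell(k)$ such that, under these conditions,*

$$J(w(t))\le J(w)\big(1+t^2\operatorname{tr}(QH^2)\big)+O(|t|^3).$$

The bound on $\operatorname{tr}Q$ does not involve the diameter of the points $z_i$. This is essential because the weights are learned, so the diameter is not under our control.

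**Theorem 2.** *Let $\hat w$ be a local minimizer of (3) that selects at least $k\ge1024n$ features. Then the $k$-th largest of the numbers $\hat w_jp'_\lambda(\hat w_j)$, taken over the selected features, is at most*

$$A\,\ell(k)\,\frac{n}{k^2}\,J(\hat w).$$

For the LASSO this bounds $\lambda$ times the $k$-th largest weight. Summing over the tail, the features outside the largest $k$ carry a total penalty of at most $A\ell(k)(n/k)J(\hat w)$.

### 3.4. Near-Optimal Classifiers with Few Features

**Theorem 3.** *For every $w\ge0$ and every $N\ge4800\,n\log n$, there is $w'\ge0$ that selects at most $N$ of the features selected by $w$ and satisfies*

$$J(w')\le\exp\Big(A\,\ell(N)\frac nN\Big)J(w).$$

*In particular, for $0<\varepsilon\le1$, some $w'$ with at most $AnL\log^2n/\varepsilon$ features has $J(w')\le(1+\varepsilon)\inf J$.*

**Remark 4.** *For SCAD and MCP, Theorem 3 controls the large weights, on which Theorem 2 is silent. Let $\bar p=\max p_\lambda$ and $N_1=nL\log^2n$. Comparing a global minimizer $\hat w$ with $w'$ shows that at most $\varepsilon J(\hat w)/\bar p+AN_1/\varepsilon$ weights have $p_\lambda(\hat w_j)=\bar p$. The best choice of $\varepsilon$ gives $A\big(N_1+\sqrt{N_1J(\hat w)/\bar p}\,\big)$.*

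## 4. Sharpness Studies

Both examples are analyzed exactly, and both start from a simple bipartite graph. Its two sides are the two classes, and their vertices have degrees $d_+$ and $d_-$. There is one observation per vertex and one feature per edge. The feature equals $d_+^{-1/2}$ at the positive end of the edge, $-d_-^{-1/2}$ at the negative end, and zero elsewhere. Weight on an edge separates its two ends with diminishing returns, so the weight is best spread over all edges.

### 4.1. Arbitrary Class Sizes

**Theorem 4.** *Let $n_+,n_-\ge3$, and suppose that $p_\lambda(x)\to0$ as $\lambda\to0$ for each $x$. There are a sample with these class sizes, factors $c_i$ and a value of $B$ with the following property. For all small $\lambda$, the minimum of (3) is attained, and every global minimizer selects exactly $n_+n_--n+1$ features.*

The hypothesis holds for all four penalties in Section 2.2. The factors $c_i$ here are chosen for the example and are not produced by the formula in [7]. The next example uses no rescaling.

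### 4.2. The Unmodified Gaussian Kernel

**Theorem 5.** *There are absolute constants $M\in\mathbb N$ and $\varepsilon_0>0$ such that the following holds. For integers $2\le D\le m$, put $n=(4M+2)m$ and $k=\lceil mD/2\rceil$. There is a balanced sample of size $n$ for which, with all $c_i=1$ and $B=2$:*

*(a) every $w$ that selects fewer than $k$ features has $J(w)\ge(1+\varepsilon_0n/k)\inf J$;*

*(b) for a suitable $\lambda>0$, every global minimizer $\hat w$ under the LASSO has at least $k$ weights with $\lambda\hat w_j\ge\varepsilon_0\,nJ(\hat w)/k^2$.*

As $D$ varies, $k$ runs from order $n$ to order $n^2$. Table 1 compares the bounds.

**Table 1.** Worst-case behavior. Absolute constants are omitted in the last two rows.

| Quantity | Upper bound | Attained |
|---|---|---|
| Number of selected features | $n_+n_-+n-1$ | $n_+n_--n+1$ |
| $k$-th largest LASSO weight, times $\lambda/J(\hat w)$ | $\ell(k)\,n/k^2$ | $n/k^2$ |
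| Increase in $\log J$ with only $N$ features | $\ell(N)\,n/N$ | $n/N$ |

## 5. Concluding Remarks

Moving the penalty inside a Gaussian kernel raises the largest possible number of selected features from $n$ to about $n_+n_-$. Class imbalance thus limits the size of the fitted model, whatever conformal factor is used. The linear count survives in approximate form, since roughly $n/\varepsilon$ features account for all but a fraction $\varepsilon$ of the objective.

These results concern the training problem and make no claim about recovering a true model. Unlike the result of [10], Theorem 3 is proved here only as an existence statement. It remains open whether the factor $\ell$ can be removed from Theorems 2 and 3.

## Appendix A. Proof of Lemmas and Theorems

### Appendix A.1. Proof of Lemma 1

**Proof.** The kernel matrix at $w(t)$ is $\tilde K-t\,\tilde K\circ\Delta+R_t$, where

$$(R_t)_{il}=\tilde K_{il}\big(e^{-t\Delta_{il}}-1+t\Delta_{il}\big)\ge0 .$$

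The Gaussian kernel is strictly positive definite on distinct points. Hence $\tilde Kh=0$ exactly when $\sum_{i:z_i=z}c_ih_i=0$ for every $z$. Since $\Delta_{il}$ depends only on $z_i$ and $z_l$, both $\tilde K\circ\Delta$ and $R_t$ annihilate such $h$. Writing $\|h\|_*^2=h^T\tilde Kh$, we obtain

$$h^T(\tilde K\circ\Delta)h=O(\|h\|_*^2),\qquad h^TR_th'=O(t^2\|h\|_*\|h'\|_*).$$

Let $a'=a+h\in\mathcal A$. Optimality of $a$ gives $y^Ta'-\frac12a'^T\tilde Ka'\le J(w)-\frac12\|h\|_*^2$. Neutrality and $\sum a_i=\sum h_i=0$ give $a'^T(\tilde K\circ\Delta)a'=h^T(\tilde K\circ\Delta)h$. For small $|t|$, uniformly in $a'$, the objective in (1) at $w(t)$ is therefore at most

$$J(w)-\tfrac14\|h\|_*^2-\tfrac12a'^TR_ta'. \tag{A1}$$

In case (a), $R_t$ is supported on pairs with equal labels, where $a'_ia'_l\ge0$. So $a'^TR_ta'\ge0$, which proves (a).

In general, (A1) equals

$$J(w)-\tfrac12a^TR_ta-\tfrac14\|h\|_*^2+O\big(t^2\|h\|_*+t^2\|h\|_*^2\big),$$

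which is at most $J(w)-\frac12a^TR_ta+O(t^4)$. Since $R_t=\frac{t^2}2\tilde K\circ\Delta\circ\Delta+O(|t|^3)$, this proves (b). □

### Appendix A.2. Proof of Theorem 1

**Proof.** Concavity of $p_\lambda$ and the inequality $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$ give, for $w_j>0$,

$$p_\lambda(w_j(t))+p_\lambda(w_j(-t))-2p_\lambda(w_j)\le-\tfrac14t^2u_j^2\,w_jp'_\lambda(w_j). \tag{A2}$$

Suppose that $w$ selects more than $n_+n_-+n-1$ features. Then some $u\ne0$ supported on these features is neutral and satisfies the $n_+n_-$ conditions of Lemma 1(a). For small $t\ne0$,

$$\mathcal L(w(t))+\mathcal L(w(-t))\le2\mathcal L(w).$$

So $w$ is not a strict local minimizer. If $p'_\lambda>0$, the inequality is strict and $w$ is not a local minimizer. If $w$ is a global minimizer, then so are both $w(\pm t)$. By (A2) for the function $x\mapsto x$, one of them has smaller $L_1$ norm. □

### Appendix A.3. Two Auxiliary Lemmas

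**Lemma A1** (after [14]). *Let $\rho>0$ and $\Lambda\ge2$, and put $\mathcal N(o)=\{i:\|z_i-z_o\|\le\rho\}$. There is a map $\pi$ from $\{1,\dots,n\}$ to itself such that $\|z_o-z_{\pi(o)}\|\le2(1+\log_\Lambda n)\rho$ for all $o$, and there are at most $\Lambda n$ distinct pairs $(i,\pi(o))$ with $i\in\mathcal N(o)$.*

**Proof.** Choose an index $h$ at which $\pi$ is not yet defined. Let $Y_j$ be the set of such indices within distance $2j\rho$ of $h$, and let $Z_j=\bigcup_{o\in Y_j}\mathcal N(o)$. Take the least $j\ge0$ with $|Z_{j+1}|\le\Lambda|Z_j|$. Then $j\le\log_\Lambda n$. Set $\pi=h$ on $Y_{j+1}$, which creates at most $\Lambda|Z_j|$ pairs, and repeat.

Each remaining index $o$ is farther than $2(j+1)\rho$ from $h$, so $\mathcal N(o)$ misses $Z_j$. The sets $Z_j$ chosen in different rounds are thus disjoint, and their sizes sum to at most $n$. □

**Lemma A2** (after [15,16]). *Let $f_j$, $j\in I$, be vectors in a space of dimension at most $n$ with $\sum f_jf_j^T\preceq\mathrm{Id}$, and let $Q\succeq0$. Any system of at most $|I|/4$ linear conditions has a unit solution $u\in\mathbb R^I$ with*

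$$\operatorname{tr}\Big(Q\big(\textstyle\sum_ju_jf_jf_j^T\big)^2\Big)\le\dfrac{8n\operatorname{tr}Q}{|I|^2}.$$

**Proof.** At most $|I|/4$ indices have $\|f_j\|^2>4n/|I|$. Require $u_j=0$ at these. The left side is a positive semidefinite quadratic form in $u$ with diagonal entries $\|f_j\|^2f_j^TQf_j$. Its trace on the remaining coordinates is at most $4n\operatorname{tr}Q/|I|$. The admissible $u$ form a subspace of dimension at least $|I|/2$, so some vector in an orthonormal basis of that subspace satisfies the bound. □

### Appendix A.4. Proof of Lemma 2

**Proof.** Write $J=J(w)$ and $b_i=c_ia_i$. Since $sa\in\mathcal A$ for $0\le s\le1$, optimality gives $b^TKb\le y^Ta$, and hence $y^Ta\le2J$. Therefore

$$b^TKb\le2J,\qquad\|b\|^2\le2B\bar c^{\,2}J. \tag{A3}$$

Apply Lemma A1 with $\rho^2=12L$ and $\Lambda=\sqrt{k/n}\ge32$. We require that $u$ be neutral and that

$$\Delta_{i,\pi(o)}=0\qquad\text{for all }o\text{ and all }i\in\mathcal N(o). \tag{A4}$$

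These are at most $(\Lambda+1)n\le k/16-3$ conditions. By Lemma 1(b), it remains to bound $b^T(K\circ\Delta\circ\Delta)b$ from below.

*Step 1: localization.* Put $F_{il}=e^{-\|z_i-z_l\|^2/2}$, so that $K=F\circ F$. For $\zeta\in\mathbb R^p$, let

$$\xi_i(\zeta)=(2/\pi)^{p/4}e^{-\|\zeta-z_i\|^2},\qquad\beta_i(\zeta)=b_i\xi_i(\zeta),$$

where $\pi$ in the normalizing factor is the usual constant. Then $\int\xi_i\xi_l\,d\zeta=F_{il}$. Consequently $\int\|\beta\|^2=\|b\|^2$, and $b^T(F\circ Z)b=\int\beta^TZ\beta$ for every symmetric matrix $Z$.

Let $o=o(\zeta)$ be the first index for which $z_o$ is nearest to $\zeta$. Let $\bar\beta$ equal $\beta$ on $\mathcal N(o)$ and zero elsewhere. For $i\notin\mathcal N(o)$,

$$\xi_i^2\le\xi_i\xi_o\le\sum_{l:\|z_i-z_l\|>\rho}\xi_i\xi_l ,$$

so $\int\|\beta-\bar\beta\|^2\le ne^{-\rho^2/2}\|b\|^2$. Suppose that all $|Z_{il}|\le\mu$. Then $\|Z\|\le n\mu$, and the Cauchy–Schwarz inequality and (A3) give

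$$\Big|b^T(F\circ Z)b-\int\bar\beta^TZ\bar\beta\Big|\le2n^{3/2}e^{-3L}\mu\|b\|^2\le\frac{4\mu J}n .$$

Taking $Z=F$ yields

$$\int\bar\beta^TF\bar\beta\le4J. \tag{A5}$$

Next, $|\Delta_{il}|\le\|H\|\,\|z_i-z_l\|^2$ and $s^2e^{-s/2}\le3$ for $s\ge0$. So we may take $Z=F\circ\Delta\circ\Delta$ with $\mu=3\operatorname{tr}H^2$, which yields

$$b^T(K\circ\Delta\circ\Delta)b\ge\int\bar\beta^T(F\circ\Delta\circ\Delta)\bar\beta-\frac{12J}n\operatorname{tr}H^2. \tag{A6}$$

*Step 2: a local inequality.* Fix $\zeta$ and restrict all indices to $\mathcal N(o)$. Put $v_i=z_i-z_{\pi(o)}\in U$. By (A4), $v_i^THv_i=0$, and hence $\Delta_{il}=-2v_i^THv_l$.

The map $\Phi(v)=\bigoplus_{j\ge0}v^{\otimes j}/\sqrt{j!}$, formed from tensor powers, satisfies $\langle\Phi(v),\Phi(v')\rangle=e^{v^Tv'}$. The vectors $e^{-\|v_i\|^2/2}\frac d{ds}\Phi(v_i+sHv_i)\big|_{s=0}$ therefore have the Gram matrix

$$F_{il}\big[(v_i^THv_l)^2+v_i^TH^2v_l\big].$$

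This matrix is positive semidefinite, so

$$\bar\beta^T(F\circ\Delta\circ\Delta)\bar\beta\ge-4\operatorname{tr}(S_\zeta H^2),\qquad S_\zeta=\sum_{i,l}\bar\beta_i\bar\beta_lF_{il}\,v_iv_l^T\succeq0 . \tag{A7}$$

The operator $S_\zeta$ does not depend on $u$.

*Step 3: the trace of $S_\zeta$.* Let $G_{il}=(z_i-z_o)^T(z_l-z_o)$. Since $v_i=v_o+(z_i-z_o)$, we have $[v_i^Tv_l]\preceq2\|v_o\|^2\mathbf 1\mathbf 1^T+2G$. By the Schur product theorem,

$$\operatorname{tr}S_\zeta\le2\|v_o\|^2\,\bar\beta^TF\bar\beta+2\,\bar\beta^T(F\circ G)\bar\beta .$$

Write $F=\sum_{j\ge0}F_j$, where $(F_j)_{il}=e^{-(G_{ii}+G_{ll})/2}G_{il}^j/j!$. Each $F_j$ is positive semidefinite with trace at most $n\rho^{2j}/j!$, and $F\circ G=\sum_jjF_j$. For $j_0=\lceil e^2\rho^2\rceil$,

$$\sum_{j>j_0}\frac{j\rho^{2j}}{j!}\le\rho^2\sum_{j\ge j_0}e^{-j}\le e^{-\rho^2}.$$

Hence $F\circ G\preceq j_0F+ne^{-\rho^2}\mathrm{Id}$. Also $\|v_o\|^2\le4(1+\log_\Lambda n)^2\rho^2\le A\ell(k)$. By (A3) and (A5), $\int\operatorname{tr}S_\zeta\,d\zeta\le A\ell(k)J$.

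The lemma now follows from (A6), (A7) and Lemma 1(b), with

$$Q=J^{-1}\int S_\zeta\,d\zeta+\frac3n\,\mathrm{Id}_U .\qquad □$$

### Appendix A.5. Proof of Theorem 2

**Proof.** Let $I$ index the $k$ largest of the numbers $\hat w_jp'_\lambda(\hat w_j)$, and let $\sigma$ be the smallest of these $k$ numbers. Apply Lemma 2 at $\hat w$, and then Lemma A2 with $f_j=\Pi e_j$, where $e_j$ is the $j$-th coordinate vector. We obtain a unit vector $u$ supported on $I$ that meets the conditions of Lemma 2 and has $\operatorname{tr}(QH^2)\le A\ell(k)n/k^2$. By (A2), for small $t$,

$$0\le\mathcal L(\hat w(t))+\mathcal L(\hat w(-t))-2\mathcal L(\hat w)\le t^2\Big(A\ell(k)\frac n{k^2}J(\hat w)-\frac\sigma4\Big)+O(|t|^3).$$

Divide by $t^2$ and let $t\to0$. □

### Appendix A.6. Proof of Theorem 3

**Proof.** Suppose that $w$ selects $k>N$ features. We show that at least a quarter of them can be removed while $\log J$ increases by at most $A\ell(k)n/k$. Repeating this step and summing a geometric series proves the theorem.

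Discard the unselected coordinates. If $U=\{0\}$, take $w'=0$. Otherwise, for $s\in[-1,1]^k$, define

$$(w_s)_j=w_j\sqrt{1+s_j},\qquad H(s)=\Pi\,\mathrm{diag}(s)\,\Pi,\qquad\Psi(s)=\log\operatorname{tr}e^{-\eta H(s)} .$$

Here $\eta=4\log n$, and the trace is taken on $U$. Let $\mu=300n/k^2$, and let $\tau$ be four times the bound on $\operatorname{tr}Q$ in Lemma 2. Consider the set of $s\in[-1,1]^k$ with

$$\sum_js_j=0,\qquad\log\frac{J(w_s)}{J(w)}\le\tau\mu\|s\|^2,\qquad\Psi(s)\le\log n+\eta^2\mu\|s\|^2. \tag{A8}$$

This set is compact and contains $0$. Choose $s$ in it with $\|s\|$ maximal. The largest eigenvalue of $-H(s)$ is at most $\Psi(s)/\eta\le\frac14+\eta\mu k\le\frac12$.

Let $I=\{j:|s_j|<1\}$, and suppose that $|I|\ge k/4$. For $\sigma$ supported on $I$, the path $w_{s+t\sigma}$ is the perturbation of $w_s$ with $u_j=\sigma_j/(1+s_j)$ on $I$ and $u_j=0$ elsewhere. Let $U_s$, $H_s$ and $Q$ be the objects of Lemma 2 at $w_s$.

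Multiplication by $\mathrm{diag}(\sqrt{1+s_j})$ defines a map $T$ from $U$ onto $U_s$. It satisfies $T^*T=\mathrm{Id}+H(s)\succeq\frac12\mathrm{Id}$ and $T^*H_sT=H(\sigma)$. Hence

$$\operatorname{tr}(QH_s^2)\le\operatorname{tr}\big(Q'H(\sigma)^2\big),\qquad Q'=2\,T^{-1}Q\,(T^{-1})^*,\qquad\operatorname{tr}Q'\le\tau .$$

Put $\Gamma=e^{-\eta H(s)}/\operatorname{tr}e^{-\eta H(s)}$. To the conditions of Lemma 2, add

$$\sum_j\sigma_j=0,\qquad s^T\sigma=0,\qquad\operatorname{tr}(\Gamma H(\sigma))=0.$$

There are at most $k/16\le|I|/4$ conditions in all. Lemma A2, applied to $Q'/\tau+\Gamma$, gives a unit solution with

$$\operatorname{tr}\big((Q'/\tau+\Gamma)H(\sigma)^2\big)\le256n/k^2<\mu .$$

By Lemma 2, $\log J(w_{s+t\sigma})\le\log J(w_s)+\tau\mu t^2$ for small $t$. The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$ [21], gives for small $t$

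$$\Psi(s+t\sigma)\le\Psi(s)+\log\operatorname{tr}\big(\Gamma e^{-t\eta H(\sigma)}\big)\le\Psi(s)+\eta^2\mu t^2 .$$

Since $\|s+t\sigma\|^2=\|s\|^2+t^2$, the point $s+t\sigma$ satisfies (A8). This contradicts maximality.

Thus $|I|<k/4$. Together with $\sum s_j=0$, this forces more than $k/4$ coordinates of $s$ to equal $-1$. These features are absent from $w_s$, and (A8) gives $\log J(w_s)\le\log J(w)+\tau\mu k$. □

### Appendix A.7. The Graph Sample

For the graph in Section 4, assume $D=\sqrt{d_+d_-}\ge2$. For a vertex $v$ of degree $d_v$, put $\omega_v=d_v/D$ and $c_v=\omega_v^{-1/2}$. Define

$$r^*=\frac D2\log\frac{D+1}{D-1}\in(1,\log3],\qquad\psi=\Big(\frac{D-1}{D+1}\Big)^{D+1},\qquad\gamma=\frac1{1+\psi}\in\big(\tfrac12,1\big).$$

Set $a_v=\gamma y_v\omega_v$, $b_v=c_va_v$ and $V=\frac\gamma2\sum_v\omega_v$. Counting the edges from each side shows that $\sum_va_v=0$.

For any observation write $q_i=e^{-\|z_i\|^2}$. Let

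$$K^0(z,z')=e^{-\|z-z'\|^2}-e^{-\|z\|^2-\|z'\|^2}.$$

This is the reproducing kernel of the subspace of functions that vanish at $0$, and it is zero when $z\perp z'$. As matrices, $K=qq^T+K^0$.

**Lemma A3.** *For every $w$ there are numbers $\delta_v\in[0,1/\gamma]$ such that:*

*(a) $y^Ta-\frac12b^TK^0b\ge V+\frac{\gamma^2}2\sum_v\omega_v\delta_v$;*

*(b) $(q_v-e^{-r^*})^2\le18\delta_v$;*

*(c) the fraction of edges $e$ at $v$ with $w_e<\frac12$ is at most $8e^6D\delta_v$.*

*Moreover, if all $w_e^2=r^*$, then $g=\sum_vb_vK^0(\cdot,z_v)$ satisfies $c_vg(z_v)=y_v$ for all $v$, and $\frac12\|g\|^2=V$.*

**Proof.** Let $\varphi(\theta)=D(1-e^{-2\theta/D})$, and let $\mathrm E_v$ denote the average over the edges at $v$. Then $r_v=\|z_v\|^2=\mathrm E_vw_e^2$. The matrix $K^0$ has diagonal entries $1-q_v^2$. Its entry on an edge $e=\{v,v'\}$ is $-q_vq_{v'}\varphi(w_e^2)/D$, and its other entries are zero. On an edge, $b_vb_{v'}=-\gamma^2$. Using $2q_vq_{v'}\le q_v^2+q_{v'}^2$, we get

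$$b^TK^0b\le\gamma^2\sum_v\omega_v(1+\chi_v),\qquad\chi_v=q_v^2\big(\mathrm E_v\varphi(w_e^2)-1\big)\ge-1 .$$

Set $\delta_v=\psi-\chi_v\le1/\gamma$. This gives (a).

With $f(x)=(D-1)x-Dx^{1+1/D}$, we have

$$\delta_v=\big[\psi-f(q_v^2)\big]+q_v^2\big[\varphi(r_v)-\mathrm E_v\varphi(w_e^2)\big].$$

The second bracket is non-negative by Jensen's inequality. On $(0,1]$ we have $f''\le-1$, and $f$ attains its maximum $\psi$ at $e^{-2r^*}\ge\frac19$. The first bracket is therefore at least $\frac12(q_v^2-e^{-2r^*})^2\ge(q_v-e^{-r^*})^2/18$. This proves (b) and $\delta_v\ge0$.

If $r_v\notin[\frac12,2]$, then $|q_v-e^{-r^*}|>\frac16$, and (b) makes (c) trivial. Otherwise $q_v^2\ge e^{-4}$. Since $\varphi''\le-4e^{-2}/D$ on $[0,2]$, the tangent to $\varphi$ at $r_v$ exceeds $\varphi$ by at least $e^{-2}/(8D)$ on $[0,\frac14)$. The second bracket is the average excess of this tangent over $\varphi$, which proves (c).

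If all $w_e^2=r^*$, the entries of $K^0$ give $c_vg(z_v)=\gamma y_v(1+\psi)=y_v$. Then $\|g\|^2=\sum_vb_vg(z_v)=y^Ta=2V$. □

### Appendix A.8. Proof of Theorem 4

**Proof.** Use the complete bipartite graph with $n_+-1$ positive and $n_--1$ negative vertices. It has $n_+n_--n+1$ edges. Add one observation of each class at the origin, both with a large factor $c_0$, and take $B>\max_v\omega_v$.

Let $w^*$ have all entries equal to $\sqrt{r^*}$. Substituting the function $g$ of Lemma A3 and $b_0=0$ in (2) gives $J(w^*)\le V+2B$.

For arbitrary $w$, put $\nu=\sum_vb_vq_v$, which is bounded uniformly in $w$. Keep the coefficients $a_v$ on the vertices. Give the two added observations the coefficients $\alpha_+$ and $-\alpha_-$, where $\max(\alpha_+,\alpha_-)=B$ and $\alpha_+-\alpha_-=-\nu/c_0$. This cancels the contribution of $qq^T$ to (1), and $K^0$ vanishes at the origin.

Finally, add $\nu/c_0$ to one $a_v$. For large $c_0$ this makes the coefficient vector feasible, and it changes the objective by $O(1/c_0)$. By Lemma A3(a), uniformly in $w$,

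$$J(w)\ge V+2B+\frac{\gamma^2}2\sum_v\omega_v\delta_v-O(1/c_0).$$

So $\mathcal L(w)\le\mathcal L(w^*)$ implies

$$\frac{\gamma^2}2\sum_v\omega_v\delta_v\le O(1/c_0)+\sum_ep_\lambda(w_e^*).$$

Fix $c_0$ large and take $\lambda$ small. By Lemma A3(b), this sublevel set is bounded, so the minimum is attained. By Lemma A3(c), every $w$ in it has all $w_e\ge\frac12$. □

### Appendix A.9. Proof of Theorem 5

**Proof.** Without rescaling, the term $qq^T$ is cancelled by additional small groups of observations.

*Step 1: one group.* A group consists of four observations on a feature of its own, with values $-2,-1,1,2$ and labels equal to their signs. Let $J_0(\theta)$ be the value of (1) for this group alone, when the squared weight is $\theta$. For $\theta>0$, the maximizer $a(\theta)$ is unique and continuous. By symmetry it is odd, so $q^Ta(\theta)=0$ and the offset $b_0=0$ is optimal.

We have $J_0(0)=8$, and $J_0(\theta)=\frac12y^TK^{-1}y=2-2e^{-\theta}+O(e^{-2\theta})$ for large $\theta$. Thus the minimum $J_0^*<2$ is attained, and the minimizers form a compact subset of $(0,\infty)$.

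At a minimizer, all four coefficients satisfy $0<|a_i|<2$. The upper bound follows from oddness and $\sum|a_i|\le2J_0^*<4$. For the lower bound, note that $a\ne0$. If only the pair at $\pm s$ had non-zero coefficients, then for this $a$ the quadratic form $a^TKa$ would be a positive multiple of $1-e^{-4s^2\theta}$. The envelope theorem would give $J_0'(\theta)<0$, which is impossible at a minimizer.

Now add $t(-1,1,1,-1)$ to $a(\theta)$. This preserves $\sum a_i=0$, changes $q^Ta$ by $2t(e^{-\theta}-e^{-4\theta})$, and lowers the objective by at most $8t^2$. By compactness, there is an absolute constant $\tau>0$ with the following property. If $J_0(\theta)\le J_0^*+\tau$ and $|\nu'|\le\tau$, then some feasible vector has $q^Ta=\nu'$ and objective at least $J_0^*-\nu'^2/\tau$. Call such a $\theta$ *good*.

*Step 2: the sample.* Take a $D$-regular bipartite graph with $m$ vertices on each side, so that $\omega_v=c_v=1$ and $V=\gamma m$. Add $Mm$ groups, where $M=\lceil300/\tau\rceil$. The graph and the groups use disjoint features, so $K^0$ is block diagonal.

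Let $w^*$ give squared weight $r^*$ to each edge and a fixed minimizer of $J_0$ to each group. Add the function $g$ of Lemma A3 to the optimal functions of the groups. These functions are mutually orthogonal, and each vanishes on the other blocks. By (2),

$$J(w^*)\le J^*:=\gamma m+MmJ_0^* .$$

We claim that for every $w$,

$$J(w)\ge J^*+\frac{\gamma^2}4\sum_v\delta_v. \tag{A9}$$

Suppose first that fewer than half of the groups are good. Use zero coefficients on the graph and optimal coefficients on the groups. This gives $J(w)\ge Mm(J_0^*+\tau/2)$, which implies (A9) because $\gamma m+\frac{\gamma^2}4\sum_v\delta_v\le2m$.

Otherwise, use the coefficients $a_v=\gamma y_v$ on the graph, and put $\nu=\sum_va_vq_v$. Then $|\nu|\le m$. Since $\sum_va_v=0$, Lemma A3(b) and the Cauchy–Schwarz inequality give $\nu^2\le36m\gamma^2\sum_v\delta_v$. Divide $-\nu$ equally among the good groups as in Step 1, and use optimal coefficients on the other groups. The total loss on the groups is at most

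$$\frac{2\nu^2}{\tau Mm}\le\frac{\gamma^2}4\sum_v\delta_v .$$

The full coefficient vector is orthogonal to $q$, and $K^0\preceq K$ on each group. Lemma A3(a) now gives (A9). In particular, $\inf J=J^*$.

*Step 3: conclusion.* By (A9) and Lemma A3(c), at most $AD^2(J(w)-J^*)$ edges have $w_e<\frac12$. Hence there is an absolute constant $\varepsilon_1>0$ such that $J(w)\le J^*+\varepsilon_1m/D$ forces at least $k$ weights to be $\frac12$ or more. Both $n$ and $J^*$ are of order $m$, so (a) follows.

For (b), take $\lambda=\varepsilon_1m/(D\|w^*\|_1)$, which is of order $D^{-2}$. A global minimizer satisfies $J(\hat w)\le\mathcal L(w^*)=J^*+\varepsilon_1m/D$. It therefore has at least $k$ weights with $\lambda\hat w_j\ge\lambda/2$. Since $nJ(\hat w)/k^2$ is also of order $D^{-2}$, this proves (b). □
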